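# A Choice Axiom for Mixtures of k Multinomial Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

By Luce's choice axiom, one can decide whether a population behaves as a single Multinomial Logit (MNL) by examining three blocks of items at a time. Mixtures of MNLs are used because real populations violate this axiom, but no comparable description of the behavior of $k$ types has been available. We give one for every $k$. A choice model is a mixture of at most $k$ MNLs if and only if the same holds for every model obtained from it by deleting and merging items until at most $72k^2$ remain. No genericity or separation is assumed, and the number of items is arbitrary. It follows that these mixtures are defined by a single universal axiom, and that they can be tested with a number of queries independent of the number of items. For bounded weights the characterization is stable under noise. In contrast, mixtures of three rankings, which are limits of mixtures of three MNLs, have no characterization of this kind.

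## 1. Introduction

This paper asks which choice behaviors can be produced by a mixture of $k$ multinomial logits. In an MNL each item has a positive weight, and a user picks from a slate with probability proportional to weight. In a *$k$-MNL*, or latent class logit model, there are at most $k$ types of users, each with its own weights.

Two classical theorems bracket the question. Luce (1959) showed that a model with positive probabilities is a single MNL exactly when
$$\Pr[R\mid T]=\Pr[R\mid S]\cdot\Pr[S\mid T]\qquad\text{for all } R\subseteq S\subseteq T.$$
However large the universe, each instance of this axiom involves only the blocks $R$, $S\setminus R$ and $T\setminus S$. At the other end, mixtures with unboundedly many types approximate every random utility model (McFadden & Train, 2000). Falmagne (1978) characterized those models by inequalities whose length grows with the universe. The models fitted in practice, with a few types, lie in between.

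Algorithms for learning mixtures start from the promise that the data come from one. Chierichetti et al. (2018) learn a uniform 2-MNL by solving three-item problems and patching the solutions together. The promise ensures that a global solution exists, and a uniqueness theorem ensures that the local solutions are pieces of it. We ask whether patching works with neither: *if every small part of a choice model can be explained by $k$ types, can the whole?*

**A problematic example.** There is good reason to expect a negative answer. Arrange products in a long row, from best to worst. Half of the users reverse the odd-numbered adjacent pairs, and the other half reverse the even-numbered ones. Suppose that one half is internally divided about the products at the left end, and one half is divided about those at the right end. If it is the same half, three types suffice. Otherwise four are needed. To tell which, one must follow the halves along the entire row.

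This example uses deterministic users, whom MNLs approximate arbitrarily well. Our main theorem says that nothing like it can happen exactly, for any $k$.

**Our results.** A *minor* of a choice model is obtained by deleting some items and merging others into blocks. We prove the following for every $k$.

- *Characterization:* A choice model is a $k$-MNL if and only if all its minors with at most $72k^2$ items are (Theorem 10). Hence $k$-MNLs are defined by a single universal axiom.
- *Cores:* Every $k$-MNL has a set of at most $72k^2$ items such that each $k$-type explanation of those items extends, in exactly one way, to the whole universe (Theorem 9).
- *Recognition and testing:* For fixed $k$, a linear-time algorithm reads the probabilities on slates of size at most $2k$ and returns either a mixture or a refutation on $72k^2$ items. Under any distribution on slates of bounded size, being a $k$-MNL is testable with a number of probability queries independent of the universe (Theorems 12 and 13).
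- *Stability:* Approximate local fits with bounded weights yield an approximate global fit on slates of bounded size. The loss is polynomial and does not depend on the number of items (Theorem 14).

The main obstacle is that local explanations need not be unique, even on very many items. We therefore determine how two explanations can differ. On $64k^2$ or more items, they must coincide outside fewer than $2k$ items (Theorem 4). The proof develops a uniqueness theorem for partial fractions on the Boolean cube.

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 makes the example precise. Section 5 derives our results from Theorem 4, which is proved in Section 6.

## 2. Related Work

The question of whether a behavioral model can be axiomatized by a universal sentence goes back to Scott & Suppes (1958). Saito (2018) axiomatizes mixed logit without a bound on the number of types. Seshadri & Ugander (2019) study the cost of testing Luce's axiom. We know of no earlier characterization of $k$-MNLs, for any $k\ge2$, by conditions of size independent of the universe.

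Work on a bounded number of types has concentrated on identification and learning. Chierichetti et al. (2018) prove that a uniform 2-MNL on at least three items is determined, up to scaling and order, by its slates of sizes 2 and 3. Tang (2020) and Zhang et al. (2022) prove generic identifiability for two types with other mixing weights. Oh & Shah (2014) learn more types from several comparisons per user, under rank and incoherence conditions. Kops et al. (2026) identify types from qualitative prior knowledge of their behavior. Chierichetti et al. (2026) learn a single MNL from samples. All of these assume that the model is correct.

The closest result in spirit concerns tensors. Draisma & Kuttler (2014) show, without an explicit bound, that border rank at most $k$ is decided by contractions to boundedly many factors. Their theorem is about a Zariski closed class, whereas ours requires positivity and becomes false on passing to the closure. Positivity can itself destroy locality: Moitra (2013) shows that nonnegative rank is not determined by small submatrices.

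We borrow several ideas. The injectivity of multiplication by one linear form on low-degree multilinear polynomials is used by Impagliazzo et al. (1999), and follows from a commutator identity as in Proctor (1982). Lemma 15 is a version for two forms. It combines that identity with a Bochner-type sum of squares and a rescaling in the spirit of Forster (2002). The last step of Section 6 adapts an invariant-subspace argument for mixtures of product distributions (Gordon & Schulman, 2022; see also Lovitz & Petrov, 2023). The analysis of our tester follows the pattern of Clarkson (1995).

## 3. Preliminaries

Let $\mathcal U$ be a set of items, possibly infinite. A *slate* is a finite non-empty subset of $\mathcal U$. A *choice model* $D$ gives a distribution $D_S$ on each slate $S$.

A *type* on $T\subseteq\mathcal U$ is a function $w:T\to\mathbb R_{>0}$, and $w(S)=\sum_{i\in S}w(i)$. A *$k$-MNL* on $T$ is a list of at most $k$ types $w_j$ with positive *masses* $\mu_j$ that sum to 1. It chooses $i$ from $S$ with probability
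$$\sum_j \mu_j\frac{w_j(i)}{w_j(S)}.$$
Rescaling a type has no effect on these probabilities. Two types are *proportional on $F$* if their ratio is constant on $F$. Types that are proportional on two intersecting sets are proportional on their union.

Given disjoint slates $P_1,\dots,P_m$, called *blocks*, the corresponding *minor* of $D$ is the choice model on $[m]$ given by
$$D'_I(a)=\sum_{i\in P_a}D_{\bigcup_{b\in I}P_b}(i).$$
Every minor of a $k$-MNL is a $k$-MNL, as one sees by adding the weights in each block.

Fix a slate size $s\ge 2k$. A *representation on $T$* is a $k$-MNL on $T$ that agrees with $D$ on all slates in $T$ of size at most $s$. Its restriction to a subset of $T$ is a representation on that subset.

We use two facts from real algebraic geometry (Bochnak et al., 1998). First, every first-order formula over the reals can be effectively converted to a Boolean combination of polynomial inequalities. The sets and functions so defined are called semialgebraic. Second, a positive semialgebraic function of $\eta\in(0,1/2]$ exceeds $\eta^\gamma$ for some $\gamma$ and all sufficiently small $\eta$.

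## 4. Warmup

We begin with a degree argument that relates large slates to small ones.

**Observation 1.** *Let $i\in S$, and let $T\subseteq S\setminus\{i\}$ have $2k$ items. If two $k$-MNLs give $i$ the same probability in $S\setminus T'$ for every non-empty $T'\subseteq T$, then they do so in $S$. In particular, two representations on the same set agree on all its slates.*

*Proof.* Let $x\in\{0,1\}^T$ indicate which items of $T$ are kept. The difference between the two probabilities is a sum of at most $2k$ terms $\alpha_j/\ell_j(x)$, with each $\ell_j$ affine and positive. Multiplying by $\prod_j\ell_j$ gives a polynomial of degree less than $|T|$, whose alternating sum over the cube is zero. It vanishes at all points but one, so it vanishes at that point too. The last claim follows by induction on $|S|$. □

Next we formalize the example from the introduction. In a mixture of rankings, each user takes the highest-ranked item on offer. Any mixture of $k$ rankings of a finite set is a limit of $k$-MNLs.

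**Theorem 2.** *For every odd $n\ge7$ there is a choice model on $[n]$ with the following properties. Each minor with at most $(n-3)/2$ items is a mixture of three rankings. Yet every 3-MNL differs from the model by more than $10^{-7}$ on some slate of size 2.*

*Proof.* Let
$$(q_1,\dots,q_{n-1})=\left(\tfrac34,\tfrac14,\tfrac12,\dots,\tfrac12,\tfrac14,\tfrac34\right).$$
In a slate $S$ with least item $i$, let $i+1$ win with probability $q_i$ if it is present, and let $i$ win otherwise. To realize this by rankings, it suffices to choose sets of users $X_i$ of mass $q_i$, with consecutive sets disjoint. Each user then ranks the items in the order $1,\dots,n$, except that members of $X_i$ swap $i$ and $i+1$.

Take three types $a,b,c$ of masses $\frac12,\frac14,\frac14$. The assignment $X_1=\{a,c\}$, $X_2=\{b\}$, followed by $\{a\}$ and $\{b,c\}$ alternately, is valid up to $X_{n-3}$. If an item $j\in\{2,\dots,n-1\}$ is deleted, then $X_{j-1}$ and $X_j$ are not needed. We can use this assignment to the left of $j$ and its mirror image to the right. A minor depends only on the two least items of each block, so a minor with at most $(n-3)/2$ blocks is unaffected by deleting some such $j$. Merging items preserves being a mixture of three rankings. This proves the first claim.

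Now suppose a 3-MNL is within $\epsilon=10^{-7}$ on all pairs. Let $x_i$ be the probability that a given type prefers $i+1$ to $i$. That type prefers $i+2$ to $i$ with probability
$$\frac{x_ix_{i+1}}{x_ix_{i+1}+(1-x_i)(1-x_{i+1})}\ge x_ix_{i+1}.$$
Averaging over types gives $\mathbb E[x_ix_{i+1}]\le\epsilon$. When $q_i+q_{i+1}=1$, it follows that $\mathbb E[(1-x_i)(1-x_{i+1})]\le3\epsilon$.

Call a type heavy if its mass is at least $0.01$. For a heavy type and $q_i+q_{i+1}=1$, one of $x_i,x_{i+1}$ is below $0.01$ and the other is above $0.99$. Every index belongs to such a pair. Let $X_i$ now be the set of heavy types with $x_i>0.99$. Its mass is within $0.05$ of $q_i$. Consecutive sets are disjoint, and they partition the heavy types when $q_i+q_{i+1}=1$.

Since $n$ is odd, $X_{n-3}=X_4$. Hence $X_2\subseteq X_4$ and $X_{n-2}\subseteq X_3$. The sets $X_2$, $X_4\setminus X_2$, $X_{n-2}$ and $X_3\setminus X_{n-2}$ are disjoint and have positive mass. This requires four types. □

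It also matters that the probabilities of all small slates are available.

**Observation 3.** *It is NP-hard to decide whether a partial list of values $D_S(i)$, with $|S|\le4$, is matched by a uniform 2-MNL.*

*Proof.* We reduce from 2-coloring of 3-uniform hypergraphs (Lovász, 1973). Add two items $o,o'$ to the vertices. For each vertex $i$, prescribe on $\{o,o',i\}$ all probabilities of the uniform mixture of $(1,1,1)$ and $(1,1,2)$. Scale the two types $a,b$ so that $a(o)=b(o)=1$. The uniqueness theorem of Chierichetti et al. (2018) forces $\{a(i),b(i)\}=\{1,2\}$, which we read as a color. For each edge $e$, prescribe $D_{e\cup\{o\}}(o)=\frac12(\frac15+\frac16)$. This holds exactly when $e$ is not monochromatic. □

## 5. Characterizing k-MNLs

Our plan is to grow a set of items until no outside item can distinguish two types that look almost the same on the set. We show that this happens quickly, and that all remaining items can then be attached independently of one another.

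### 5.1. How Two Representations Can Differ

The following theorem is proved in Section 6.

**Theorem 4 (Rigidity).** *Let $\mathcal A,\mathcal A'$ be $k$-MNLs that agree on all slates of a finite set $C$ with $|C|\ge64k^2$. List the types of both as $w_1,\dots,w_K$. Let $c_j$ be the mass of $w_j$, negated for the types of $\mathcal A'$. Then there are a set $E\subseteq C$ with $|E|<2k$, a partition of $[K]$ into groups, and a rescaling of the types, such that the types in each group $G$ are equal on $C\setminus E$ and*
$$\sum_{j\in G}\frac{c_j}{w_j(S)+y}=0,\qquad \sum_{j\in G}\frac{c_j\,w_j(i)}{w_j(S)+y}=0\quad(i\in S)\tag{1}$$
*for all $y>0$ and all $S\subseteq E$, including $S=\varnothing$.*

The set $E$ cannot be dispensed with, as the switching construction of discrete tomography shows (see Hajdu & Tijdeman, 2001). Give the type $(a+1,b+1,1,\dots,1)$ a signed mass proportional to the coefficient of $X^aY^b$ in $(1-X)(1-Y)(X-Y)^2$. The positive and negative parts are different mixtures, and they agree on all slates for any number of items.

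**Corollary 5.** *In the setting of Theorem 4:*

*(a) Each group has the same positive mass in $\mathcal A$ and in $\mathcal A'$.*

*(b) For every $p\in C$, each type of one mixture is proportional on $(C\setminus E)\cup\{p\}$ to some type of the other.*

*(c) If the types are extended to a set $T$ of new items so that the types in each group are equal on $T$, then the mixtures agree on all slates of $C\cup T$.*

*Proof.* For (a), take $S=\varnothing$ in (1). If $p\notin E$, then (b) follows from (a). If $p\in E$, take $S=\{p\}$ in the first identity and compare poles in $y$. The signed masses of the types in $G$ with any given value of $w_j(p)$ sum to zero, which gives (b).

For (c), slates inside $E$ are covered by the hypothesis. For any other slate $S'$, apply (1) to each group with $S=S'\cap E$ and with $y$ the group's common weight of $S'\setminus E$. □

### 5.2. Critical Items

In this subsection $D$ is an arbitrary choice model, and the sets $C$ and $C_t$ are finite with at least $64k^2$ items. By Observation 1, Theorem 4 applies to any two representations on such a set.

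**Definition 6 (Criticality).** *An item $p\notin C$ is* critical for $C$ *if there are types $v,v'$ of representations on $C\cup\{p\}$, and a set $E\subseteq C$ with $|E|\le4k$, such that $v$ and $v'$ are proportional on $C\setminus E$ but not on $(C\setminus E)\cup\{p\}$. The two types may come from the same representation or from different ones. The item is* regular for $C$ *if it is not critical and $C\cup\{p\}$ has a representation.*

The first lemma bounds the number of times a critical item can be added.

**Lemma 7.** *Suppose $p_t$ is critical for $C_t$ for $t=1,\dots,L$, and $C_t\cup\{p_t\}\subseteq C_{t+1}$ for $t<L$. Then $L\le8k(k-1)$.*

*Proof.* Since $p_L$ is critical, there is a representation $\mathcal A$ on $C_L\cup\{p_L\}$. We first move all witnesses of criticality into $\mathcal A$.

Fix $t$ and let $v,v',E$ be as in Definition 6. Apply Corollary 5(b) on $C_t\cup\{p_t\}$, with $p=p_t$, to replace $v$ and $v'$ by types $u_t$ and $u'_t$ of $\mathcal A$. Each replacement discards fewer than $2k$ items of $C_t$. We obtain a set $X_t\ni p_t$ with $|X_t|\le8k$ such that
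$$u_t,u'_t\text{ are proportional on }C_t\setminus X_t\text{ but not on }(C_t\setminus X_t)\cup\{p_t\}.\tag{2}$$

Suppose $L>8k(k-1)$. For $a=1,\dots,k$, let $t_a$ be the largest $t$ with $p_t\notin X_{t_1}\cup\dots\cup X_{t_{a-1}}$. These indices exist because the $p_t$ are distinct, and they satisfy $t_1>\dots>t_k$.

View the pairs $\{u_{t_a},u'_{t_a}\}$ as $k$ edges on the at most $k$ types of $\mathcal A$. The ends of some edge, say the $b$-th, are already connected by earlier edges. Write $t=t_b$. Since $C_t\cup\{p_t\}\subseteq C_{t_a}$ for $a<b$, the types $u_t,u'_t$ are proportional on
$$(C_t\cup\{p_t\})\setminus(X_{t_1}\cup\dots\cup X_{t_{b-1}}).$$
This set contains $p_t$, and it meets $C_t\setminus X_t$ because $|C_t|>8k^2$. This contradicts (2). □

The second lemma patches regular items together.

**Lemma 8.** *Let $\mathcal A$ be a representation on $C$, and let $P$ be the set of items regular for $C$. There is exactly one extension $\mathcal B$ of $\mathcal A$ to $C\cup P$ with the following property: for every finite $T\subseteq P$, if $C\cup T$ has a representation, then $\mathcal B$ is one.*

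*Proof.* Let $u$ be a type of $\mathcal A$ and let $p\in P$. A *match* for $u$ at $p$ is a type $v$ of some representation on $C\cup\{p\}$, scaled so that $v=u$ on all but at most $2k$ items of $C$.

Matches exist by Corollary 5(a). Two matches are equal on all but at most $4k$ items of $C$, so they are equal at $p$, because $p$ is not critical. Define $u(p)$ to be their common value. This defines $\mathcal B$. No other extension can have the stated property, since each of its types is a match for its own restriction.

Let $\mathcal A'$ be a representation on $C\cup T$. Apply Theorem 4 to $\mathcal A$ and the restriction of $\mathcal A'$ to $C$. Within a group, every type of $\mathcal A'$ is a match for every type of $\mathcal A$, at every $p\in T$. Each group contains types from both mixtures, so all its types are equal on $T$. By Corollary 5(c), $\mathcal B$ agrees with $\mathcal A'$ on $C\cup T$. □

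### 5.3. The Characterization

Put $N=72k^2-8k+s$. For $s=2k$ we have $N\le72k^2$.

**Theorem 9 (Cores).** *If every set of at most $N$ items has a representation, then $\mathcal U$ has one. Moreover, there is a set $C$ of at most $72k^2-8k$ items such that every representation on $C$ extends in exactly one way to a representation on $\mathcal U$.*

*Proof.* If $|\mathcal U|<64k^2$, take $C=\mathcal U$. Otherwise start with any $64k^2$ items, and add a critical item as long as one exists. By Lemma 7 we stop at a set $C$ with $|C|\le72k^2-8k$. For each slate $S$ of size at most $s$, the set $C\cup S$ has at most $N$ items and so has a representation. In particular, all items outside $C$ are regular. Now apply Lemma 8. □

Merging items lets us pass from small slates to all slates.

**Theorem 10 (Characterization).** *A choice model is a $k$-MNL if and only if each of its minors with at most $72k^2$ items is a $k$-MNL.*

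*Proof.* Necessity was noted in Section 3. For sufficiency, take $s=2k$. The minors with singleton blocks supply the hypothesis of Theorem 9. So some $k$-MNL $\mathcal B$ agrees with $D$ on all slates of size at most $2k$.

Suppose $S$ is a smallest slate on which they differ, and that they differ at $i\in S$. Choose $T\subseteq S\setminus\{i\}$ with $|T|=2k$. Take as blocks the single items of $T\cup\{i\}$, together with the rest of $S$ if it is non-empty. There are at most $2k+2$ blocks, so the corresponding minors of $D$ and $\mathcal B$ are both $k$-MNLs. By the minimality of $S$, they give $i$ the same probability whenever a non-empty part of $T$ is removed. By Observation 1 they do so on the full slate, a contradiction. □

Extension does not change masses. Theorem 10 therefore also holds for mixtures with prescribed masses, such as uniform mixtures.

**Corollary 11.** *For every $k$ one can compute Boolean combinations $\Phi_1,\dots,\Phi_{72k^2}$ of polynomial inequalities with integer coefficients such that, on every universe, the $k$-MNLs are exactly the choice models that satisfy this axiom: for all $m\le72k^2$ and all $m$ disjoint blocks, the choice probabilities among the blocks satisfy $\Phi_m$.*

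*Proof.* Eliminate the quantifiers over weights and masses from the statement that a model on $[m]$ is a $k$-MNL, and apply Theorem 10. □

### 5.4. Recognition and Testing

We now assume an oracle that returns $D_S(i)$, as in Chierichetti et al. (2018). We count arithmetic operations and comparisons, and represent algebraic numbers symbolically.

**Theorem 12.** *Fix $k$, and let $s=2k$ and $|\mathcal U|=n$. In time $O(n^{2k})$, which is linear in the number of slates of size at most $2k$, one can find either a representation on $\mathcal U$ or a set of at most $72k^2$ items that has none.*

*Proof.* Finding a representation on a set of bounded size, testing criticality, and finding a match are first-order problems of bounded size. Each takes constant time. We may thus assume $n>72k^2$.

Grow $C$ as in Theorem 9, using at most $8k^2$ passes over the items. If $C$ or some $C\cup\{p\}$ has no representation, return that set. Otherwise compute $\mathcal B$ from Lemma 8 and compare it with $D$ on each slate of size at most $2k$. If they differ on $S$, then $C\cup S$ has no representation by Lemma 8. □

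Only the final comparison reads more than $O(n)$ slates. To reject only those models that are far from all $k$-MNLs, a constant number of queries is enough.

**Theorem 13.** *Let $\pi$ be an unknown distribution on slates of size at most $s$, and let $0<\epsilon<1$. There is a test that draws $\lceil24k^2/\epsilon\rceil$ slates from $\pi$, makes $(ks/\epsilon)^{O(s)}$ queries, and accepts every $k$-MNL. If every $k$-MNL differs from $D$ on slates of total $\pi$-probability at least $\epsilon$, then it rejects with probability at least $2/3$.*

*Proof.* If $|\mathcal U|<64k^2$, query all slates of size at most $s$. Otherwise let $C_1$ be any $64k^2$ items. Draw the slates $S_1,S_2,\dots$ and put $C_{t+1}=C_t\cup S_t$. Accept if and only if the final set has a representation.

Call step $t$ *successful* if $C_{t+1}$ has no representation or $S_t$ contains an item critical for $C_t$. If $C_t$ has no representation, success is certain. Otherwise take $\mathcal B$ from Lemma 8 for $C_t$, with arbitrary weights on the remaining items. On an unsuccessful step, $\mathcal B$ agrees with $D$ on $S_t$. So when $D$ is far from all $k$-MNLs, each step succeeds with conditional probability at least $\epsilon$.

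The expected number of steps until $8k^2$ successes is at most $8k^2/\epsilon$. By Markov's inequality, that many successes occur within our sample with probability at least $2/3$. By Lemma 7 they cannot all be due to critical items, so the final set has no representation. □

### 5.5. Stability

Two models are *$\delta$-close on $T$* if their probabilities differ by at most $\delta$ on all slates in $T$ of size at most $s$. Theorem 2 shows that an approximate version of Theorem 9 requires a bound on the weights. Nothing else is required, and in particular the masses may be tiny and the types may be nearly equal.

**Theorem 14.** *There is $\gamma=\gamma(k,s)$ such that the following holds for every universe and every $\eta\in(0,1/2]$. Suppose that on each set $T$ of at most $N$ items, $D$ is $\eta^\gamma$-close to a $k$-MNL $\mathcal A^T$ with weights in $[1,1/\eta]$. Then $D$ is $\eta$-close on $\mathcal U$ to a $k$-MNL.*

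*Proof.* Assume $|\mathcal U|>N$, and pad each $\mathcal A^T$ to exactly $k$ types using types of mass zero.

For each $C$ with $64k^2\le|C|\le72k^2-8k$, extend $\mathcal A^C$ to a mixture $\mathcal B^C$ on $\mathcal U$ as follows. Let $u$ be a type of mass $\mu$ and let $p\notin C$. Consider the pairs $(v,F)$ in which $v$ is a type of $\mathcal A^{C\cup\{p\}}$ of mass at least $\mu/(2k)$, and $F\subseteq C$ omits at most $2k$ items. Choose a pair that minimizes the *spread*
$$\max_{a,b\in F}\frac{u(a)v(b)}{u(b)v(a)}.$$
Pick $a\in F$ and set $u(p)=v(p)u(a)/v(a)$.

Suppose each $\mathcal B^C$ errs by more than $\eta$ on some slate $S(C)$ of size at most $s$. Form a tree whose root is any set of $64k^2$ items, and in which a node $C$ with $|C|<72k^2-8k$ has the children $C\cup\{p\}$ for $p\in S(C)\setminus C$. The union $V$ of all sets $C\cup S(C)$ in this tree has size bounded in terms of $k$ and $s$. Restrict all the data to $V$. If the local fits are $\delta$-close, call the resulting configuration an *$(\eta,\delta)$-failure*.

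Up to renaming items, a failure has finitely many possible combinatorial shapes, and each shape is described by a first-order formula. Hence
$$\delta(\eta)=\min\bigl(\tfrac12,\ \inf\{\delta:\text{an }(\eta,\delta)\text{-failure exists}\}\bigr)$$
is semialgebraic. It is also non-decreasing in $\eta$. It suffices to prove that it is positive, since then $\delta(\eta)>\eta^\gamma$ throughout $(0,1/2]$ for some $\gamma$.

Fix $\eta$ and suppose there are failures with $\delta\to0$. Pass to a subsequence on which all combinatorial choices are constant and all probabilities, masses and weights converge. After types of mass zero are deleted, the limit of each $\mathcal A^T$ is a representation of the limit model.

In the limit model, start at the root and move from $C$ to $C\cup\{p\}$ as long as $S(C)$ contains an item $p$ critical for $C$. By Lemma 7 we stay in the tree, and we stop at a node $C$ for which all items of $S(C)\setminus C$ are regular.

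Let $p$ be such an item, and let $u$ be a type of $\mathcal A^C$ with limit mass $\mu>0$. By Corollary 5(a), the limit of $\mathcal A^{C\cup\{p\}}$ contains a match for $u$ of mass at least $\mu/k$. That type is eventually eligible, and its spread on a suitable $F$ tends to 1. So the chosen pair $(v,F)$ also has spread tending to 1, and its limit mass is at least $\mu/(2k)$. Its limit is therefore a match, after scaling.

Thus on $C\cup S(C)$ the limit of $\mathcal B^C$ is the extension in Lemma 8, and it agrees with the limit model on $S(C)$. But its error there is at least $\eta$, a contradiction. □

## 6. Rigidity of k-MNLs

It remains to prove Theorem 4. The difference between two mixtures is a sum of fractions $\alpha_j/\ell_j(x)$, where $x$ is the indicator vector of a slate. If $x$ ranged over all real vectors, we could separate the terms by their poles. But $x$ ranges over the Boolean cube, where the denominators never vanish and unique factorization fails.

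Section 6.1 shows that two sufficiently different denominators still behave as coprime elements in low degree. Section 6.2 uses this to split the sum into clusters of similar types. Within a cluster there are many items on which all types agree. In Section 6.3 these items supply a real variable, with which we refine the clusters into groups.

The *distance* between two types on a finite set is the least number of items that must be deleted to make them proportional. In Sections 6.1 and 6.2, $R$ is a finite set of at least $48k$ items. Two types on $R$ are *far* if their distance is at least $32k$.

### 6.1. Two Linear Forms

Let $H=\mathbb R[x_i:i\in R]/(x_i^2:i\in R)$. Give $H$ the inner product in which the monomials $x^T=\prod_{i\in T}x_i$ are orthonormal. For a type $u$, write $L_u=\sum_iu(i)x_i$.

**Lemma 15.** *Let $u,v$ be far, and let $F_1,F_2\in H$ be homogeneous of degree $d\le2k$. If $L_uF_1+L_vF_2=0$, then $(F_1,F_2)=(L_vX,-L_uX)$ for some homogeneous $X$ of degree $d-1$, with $X=0$ if $d=0$.*

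*Proof.* The claim is unaffected by rescaling the variables, or by replacing $L_u,L_v$ with another basis $L_1,L_2$ of their span. We use this freedom to spread out the coefficient vectors $z_i\in\mathbb R^2$ defined by $L_a=\sum_iz_{ia}x_i$.

Let $m=|R|$ and $g=16k$. Rescale and order the variables so that $z_i=(1,t_i)$ with $t_1\le\dots\le t_m$. Since $u,v$ are far, $t_g<t_{m-g+1}$. Change the basis so that these two values become $-1$ and $1$. Then rescale the variables to make each $z_i$ a unit vector.

As $m\ge3g$, the triples $(z_a,z_{g+a},z_{m-g+a})$ for $a\in[g]$ use disjoint indices. The three angles in each triple lie in $(-90^\circ,-45^\circ]$, $[-45^\circ,45^\circ]$ and $[45^\circ,90^\circ)$ respectively. So the middle vector makes an angle between $45^\circ$ and $135^\circ$ with one of the other two. For such a pair $z,z'$, the least eigenvalue of $zz^\top+z'z'^\top$ is at least $1-1/\sqrt2>1/4$. Hence $\sum_iz_iz_i^\top\succ4k\,I$. For every $T$ with $|T|=d$ it follows that
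$$M_T:=\sum_{i\in R}z_iz_i^\top-2\sum_{i\in T}z_iz_i^\top\succ0.\tag{3}$$

Identify elements of $H$ with their multiplication operators. The adjoint $x_i^*$ sends $x^T$ to $x^{T\setminus\{i\}}$ if $i\in T$, and to 0 otherwise. It commutes with $x_l$ for $l\ne i$. The operator $x_i^*x_i-x_ix_i^*$ multiplies $x^T$ by $-1$ if $i\in T$, and by $1$ otherwise. Therefore
$$(L_b^*L_a-L_aL_b^*)\,x^T=(M_T)_{ab}\,x^T.\tag{4}$$

Suppose $L_1F_1+L_2F_2=0$. Subtract from $(F_1,F_2)$ its orthogonal projection onto the space of pairs $(L_2X,-L_1X)$ with $X$ homogeneous of degree $d-1$. The equation is preserved, and orthogonality now gives $L_2^*F_1=L_1^*F_2$. We must show that $F_1=F_2=0$.

Let $f_T\in\mathbb R^2$ hold the coefficients of $x^T$ in $F_1$ and $F_2$. By (4),
$$0=\|L_1F_1+L_2F_2\|^2=\sum_{a,b}\langle L_b^*F_a,\,L_a^*F_b\rangle+\sum_{|T|=d}f_T^\top M_Tf_T.$$
Each term of the first sum is a squared norm, since $L_b^*F_a=L_a^*F_b$. By (3), every $f_T$ is zero. □

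### 6.2. Partial Fractions on the Cube

The degree of a function on $\{0,1\}^R$ is the degree of its multilinear polynomial. Only the zero function has negative degree. If $\deg f\le d$, let $[f]_d\in H$ be the degree-$d$ part of $f$. Then $[fg]_{d+e}=[f]_d[g]_e$ whenever $\deg f\le d$ and $\deg g\le e$.

A *denominator* is a function $\ell(x)=a+\sum_iu(i)x_i$, where $a>0$ and $u$ is a type. It is positive on the cube, so we may divide by it. Two denominators are far if their types are.

The next statement plays the role of Euclid's lemma.

**Lemma 16.** *Let $\ell,\ell'$ be far denominators, let $h$ be any function on the cube, and let $d\le2k$. If $\ell h$ and $\ell'h$ have degree at most $d$, then $h$ has degree at most $d-1$.*

*Proof.* We use induction on $d$. If $d<0$, then $h=0$. Otherwise let $L,L'$ be the linear parts of $\ell,\ell'$. Taking degree-$(d+1)$ parts in $\ell'\cdot(\ell h)=\ell\cdot(\ell'h)$ gives $L'[\ell h]_d=L[\ell'h]_d$.

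By Lemma 15, $[\ell h]_d=LX$ and $[\ell'h]_d=L'X$ for some $X$ of degree $d-1$. View $X$ as a multilinear function on the cube. Then $\ell(h-X)$ and $\ell'(h-X)$ have degree at most $d-1$. By induction $\deg(h-X)\le d-2$, and so $\deg h\le d-1$. □

**Lemma 17.** *Let $J,J'$ be disjoint index sets with $|J|+|J'|\le2k$. Suppose the denominators $\ell_j,\ell_{j'}$ are far whenever $j\in J$ and $j'\in J'$. If $\sum_{j\in J\cup J'}\alpha_j/\ell_j=0$ on the cube, with $\alpha_j\in\mathbb R$, then $\sum_{j\in J}\alpha_j/\ell_j=0$ on the cube.*

*Proof.* Let $h=\sum_{j\in J}\alpha_j/\ell_j=-\sum_{j\in J'}\alpha_j/\ell_j$. We show by downward induction on $|I|$ that, for all $I\subseteq J\cup J'$,
$$\deg\Bigl(h\prod_{j\in I}\ell_j\Bigr)\le|I|-1.$$
If $I$ contains $J$ or $J'$, this follows from one of the two expressions for $h$. Otherwise choose $j\in J\setminus I$ and $j'\in J'\setminus I$. The bound holds for $I\cup\{j\}$ and for $I\cup\{j'\}$, so Lemma 16 with $d=|I|$ gives it for $I$. The case $I=\varnothing$ says that $h=0$. □

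### 6.3. From Clusters to Groups

*Proof of Theorem 4.* Join two of the $K\le2k$ types if their distance on $C$ is at most $32k$. Call the connected components *clusters*, and fix a cluster $J$.

*Step 1: the cluster cancels by itself.* Fix $i\in C$ and let $R=C\setminus\{i\}$, so that $|R|\ge48k$. Types in different clusters are far on $R$. Apply Lemma 17 with $J'=[K]\setminus J$, $\alpha_j=c_jw_j(i)$ and $\ell_j(x)=w_j(i)+\sum_{l\in R}w_j(l)x_l$. Since $i$ was arbitrary,
$$\sum_{j\in J}c_j\frac{w_j(i)}{w_j(S)}=0\qquad\text{for all }i\in S\subseteq C.\tag{5}$$

*Step 2: a real variable.* Take a spanning tree of the cluster, and for each edge delete at most $32k$ items to make its ends proportional. At least $64k^2-(2k-1)32k\ge2k$ items remain. Call this set $Z$, and rescale the types in $J$ to be equal on it.

Fix $S\subseteq C\setminus Z$ and a chain $\varnothing\ne Z_1\subsetneq\dots\subsetneq Z_{2k}\subseteq Z$. Apply (5) to the slates $S\cup Z_r$, with the winner either in $Z_1$ or in $S$. This gives the identities (1), with $J$ in place of $G$, at $2k$ distinct values of $y$. After clearing denominators, each is a polynomial equation in $y$ of degree less than $2k$. So they hold for all $y>0$.

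For real numbers $\beta_j$ and $a_j$, the sum $\sum_j\beta_j/(a_j+y)$ vanishes identically in $y$ if and only if $\sum_j\beta_je^{ta_j}$ vanishes identically in $t$. Indeed, both say that the $\beta_j$ sharing any one value of $a_j$ sum to zero. Hence, for a given $S$, the identities (1) for $J$ say that the vector $c=(c_j)_{j\in J}$ has zero dot product with
$$\bigl(e^{t\,w_j(S)}\bigr)_{j\in J}\qquad\text{and}\qquad\bigl(w_j(i)\,e^{t\,w_j(S)}\bigr)_{j\in J}\quad(i\in S).\tag{6}$$

*Step 3: refining the cluster.* Let $\mathbb F$ be the field of meromorphic functions of $t$. For $Y\subseteq C\setminus Z$, let $V_Y\subseteq\mathbb F^J$ be the $\mathbb F$-span of the vectors (6) over all $S\subseteq Y$. By Step 2, $c$ annihilates $V_Y$. Also $\dim V_\varnothing=1$.

Start with $Y=\varnothing$, and add items one at a time as long as some item increases the dimension. We stop with $|Y|\le|J|-1$ and with $V_{Y\cup\{p\}}=V_Y$ for every $p\in C\setminus(Z\cup Y)$.

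For such a $p$, the diagonal map $\Delta_p=\operatorname{diag}(e^{t\,w_j(p)})_{j\in J}$ sends $V_Y$ into $V_{Y\cup\{p\}}=V_Y$. The projections onto its eigenspaces are polynomials in $\Delta_p$ over $\mathbb F$, so they also preserve $V_Y$.

Partition $J$ into groups according to the restriction of $w_j$ to $C\setminus Y$. The coordinate projection onto a group $G$ is a product of these eigenspace projections, so it preserves $V_Y$. Since $c$ annihilates $V_Y$, the projection of $c$ onto $G$ does too. By the equivalence in Step 2, this is (1) for $G$ and all $S\subseteq Y$.

Finally, let $E$ be the union of the sets $Y$ over all clusters. Then $|E|\le\sum_J(|J|-1)<2k$. The types of a group are equal on $E\setminus Y$, so the weights of these items can be absorbed into $y$. For $i\in E\setminus Y$, the second identity in (1) is a multiple of the first. Thus (1) holds for all $S\subseteq E$. □

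## 7. Conclusions

We have shown that the local nature of Luce's axiom persists for mixtures of any fixed number of MNLs. Whether $k$ types suffice is decided by minors with $O(k^2)$ items, and all explanations by $k$ types are determined by a core of that size. The corresponding statement for rankings fails at $k=3$.

Three questions remain. We do not know whether $O(k)$ items suffice. Our axiom comes from quantifier elimination, and a short closed form would be valuable even for $k=2$. Finally, we have no explicit bound on the exponent in Theorem 14, which would be needed to turn the characterization into a practical statistical test for the number of types.
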